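# A Short Proof of the Price of Anarchy Bounds for Network Formation in an Adversary Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kliemann's adversary model, $n\ge 3$ players build links at price $\alpha>0$, one link is destroyed at random, and each player pays the expected number of players she can no longer reach. The *simple-minded* adversary draws uniformly from all links. The *smart* adversary draws uniformly from the links that separate the most pairs of players.

We give a short, self-contained proof of Kliemann's bounds on the price of anarchy, in slightly stronger form. For Nash equilibria under unilateral link formation, we obtain $4$ for the simple-minded adversary and $6+\frac{4}{n-1}$ for the smart one. For pairwise stable networks and pairwise Nash equilibria under bilateral link formation, we obtain $3$ for the simple-minded adversary and $2+\frac{n}{2\alpha}$ for the smart one. These upper bounds hold for every $\alpha>0$. The last is tight up to a constant factor if $\alpha>1$ and $n\ge5$.

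## 1 Network Formation

A network formation game lets the vertices of a graph, the *players*, choose its edges, the *links*. A player pays for her own links and also bears a cost that depends on the resulting network. Links may be formed *unilaterally*, by one endpoint, or *bilaterally*, by agreement. The *price of anarchy* compares the most expensive equilibrium with the cheapest network.

In the adversary model [Kli11, Kli12], the network-dependent cost is the expected damage from the loss of one link. The main result of [Kli12] bounds the price of anarchy for two adversaries and both formation rules. One of these four bounds was improved in [Kli13].

**Our Contribution.** We prove all four bounds from first principles.

| Adversary, rule | Earlier bound | Proved here |
|---|---|---|
| simple-minded, unilateral | $10+\frac{10}{n-1}$ [Kli12] | $4$ (Theorem 7.3) |
| smart, unilateral | $8+\frac{8}{n-1}$ [Kli12] | $6+\frac4{n-1}$ (Theorem 8.4) |
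| simple-minded, bilateral | $O(1+\sqrt{n/\alpha})$ [Kli12] and $7+o(1)$ [Kli13], both for $\alpha>\frac12$ | $3$ for all $\alpha>0$ (Theorem 9.1) |
| smart, bilateral | $\Theta(1+\frac n\alpha)$ for $\alpha>2$, $n\ge9$ [Kli12] | the same for $\alpha>1$, $n\ge5$ (Theorem 9.2) |

Both constant-bound arguments compare with a player who is worst off. Against the simple-minded adversary, such a player gains at least as much from bypassing bridges as her partner does. So the partner's gain must be small, and summing over all partners gives exactly half the total damage. This handles both formation rules at once. Against the smart adversary, a suitably chosen worst-off player can save a quarter of the average damage with a single link.

The results of [Kli12] on existence of equilibria, price of stability and convexity are separate from its main result. We neither use nor reprove them.

**Open Problems.** We do not determine the best constants. For the simple-minded adversary, they lie in $[3,4]$ under unilateral and in $[2,3]$ under bilateral link formation (Remark 9.3). Our arguments do not address an adversary that destroys several links.

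## 2 Model Framework

We use the model of [Kli12]. Let $V$ be a set of $n\ge3$ players and let $\alpha>0$. In a *strategy profile* $S$, each player $v$ requests links to a set $S_v\subseteq V\setminus\{v\}$. The *final graph* $G=(V,E)$ is simple and has $m:=|E|$ edges. Under *unilateral link formation* (ULF), it contains $vw$ if at least one of $v,w$ requests it. Under *bilateral link formation* (BLF), both must request it.

Player $v$ has cost $|S_v|\,\alpha+I_v(G)$. The *disconnection cost* $I_v(G)$ is defined in Section 3, and it is infinite if $G$ is disconnected. Put $I(G):=\sum_v I_v(G)$.

As in [Kli12], we consider only profiles without superfluous requests. Each edge is then paid for by $\beta$ of its endpoints, where $\beta=1$ under ULF and $\beta=2$ under BLF. The *social cost*, the sum of all players' costs, is
$$C(G)=\beta m\alpha+I(G).$$
Its minimum is denoted $\mathrm{OPT}$.

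A profile is a *Nash equilibrium* (NE) if no player can lower her cost by changing her requests. Under BLF, a profile is *pairwise stable* (PS) if no player can lower her cost by removing one of her links, and adding any absent link would strictly raise the cost of at least one endpoint. A *pairwise Nash equilibrium* (PNE) is a PS profile that is also a NE.

By an *equilibrium* we mean the final graph of a NE under ULF or of a PS profile under BLF. The *price of anarchy* is the maximum of $C(G)/\mathrm{OPT}$ over all equilibria. Upper bounds for PS apply to PNE as well.

Equilibria are connected. Under ULF, any player can make her cost finite by linking to everyone. Under BLF, an additional link cannot strictly raise an infinite cost. Beyond connectivity, our upper bounds use only two immediate consequences of the definitions.

- **(A)** If $v\neq w$ are non-adjacent, then adding $vw$ lowers the disconnection cost of at least one of them by at most $\alpha$. Under ULF, this holds for both.
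- **(R)** Removing any edge raises the disconnection cost of at least one of its endpoints by at least $\alpha$.

## 3 Adversary Model

Let $G$ be connected. An edge $e$ is a *bridge* if $G-e$ is disconnected. The vertex sets of the two components are then the *sides* of $e$, and $e$ *separates* vertices on different sides. A side is *small* if it has at most $n/2$ vertices. In an even split, both sides are small.

The *relevance* $\mathrm{rel}(e,v)$ of a bridge $e$ is the size of the side not containing $v$. Other edges have relevance $0$. The *separation* of $e$ is $\mathrm{sep}(e):=\sum_v\mathrm{rel}(e,v)$. For a bridge with sides of sizes $a$ and $n-a$, it equals $2a(n-a)$.

An *adversary* specifies a probability measure $\Pr$ on the edges of each connected graph, and
$$I_v(G):=\sum_{e\in E}\mathrm{rel}(e,v)\Pr(e),\qquad\text{so that}\qquad I(G)=\sum_{e\in E}\mathrm{sep}(e)\Pr(e).$$
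The *simple-minded* adversary uses the uniform measure on $E$. The *smart* adversary uses the uniform measure on the edges of maximum separation, called *critical*.

Since $\max\{a,n-a\}\le a(n-a)\le n^2/4$ for $1\le a\le n-1$, every adversary satisfies
$$I_v(G)\le \tfrac12 I(G)\qquad\text{and}\qquad I(G)\le \tfrac12n^2\le n(n-1).\tag{1}$$

## 4 Related Work

Jackson and Wolinsky [JW96] introduced pairwise stability. Fabrikant et al. [FLM+03] studied the price of anarchy of unilateral network formation with distance costs, and Corbo and Parkes [CP05] treated the bilateral case.

Kliemann proved the unilateral bounds for the adversary model in [Kli11], then sharpened them and added bilateral bounds in [Kli12]. In [Kli13] he obtained a constant bilateral bound for the simple-minded adversary when $\alpha>\frac12$, and extended it down to $\alpha\approx\frac18$. Our comparisons refer to the arXiv text of [Kli13]. We have not examined its later journal version, so we claim no priority for small $\alpha$.

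Chauhan et al. [CLMM16] combined uniform link destruction with distance costs. Kliemann, Shirazi Sheykhdarabadi and Srivastav [KSS17] showed $I(G)\le2(n-1)$ for swap equilibria under both adversaries. There, either endpoint may move a link at will, so that result does not cover NE or PS.

### Comparison of Our Proof with Related Work

*Number of links.* The earlier proofs exclude chords and then use an ear decomposition. For the simple-minded adversary, excluding chords takes an exchange argument under ULF and a restriction on $\alpha$ under BLF. We bound disconnection cost first, without knowing $m$. A spanning-tree argument then bounds $m$ in a few lines. That argument is the standard one for sparse connectivity certificates; see Nagamochi and Ibaraki [NI92].

*Simple-minded adversary.* Estimating the value of a new link by the relevances it bypasses is Kliemann's idea. So is the observation that this estimate must be small for one of the two endpoints [Kli13, Prop. 6(i)]. He goes on to bound the diameter of the bridge tree under ULF, and to isolate one exceptional long path in it under BLF. We replace both steps by one identity, equation (4) below.

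*Smart adversary.* The analysis in [Kli12, Sec. 9] distinguishes one, two and at least three critical edges. It has subcases for where new critical edges appear, and it treats large $\alpha$ separately. We keep its kind of deviation and its threshold $n/3$. Comparing with the average cost removes these cases. Our lower bound is a small modification of the three-star example in [Kli12, Sec. 10].

## 5 Bridges

The following facts are folklore.

**5.1 Proposition.** *Let $G$ be connected.*

1. *If $v\ne w$ are non-adjacent, the bridges of $G+vw$ are the bridges of $G$ that do not separate $v$ and $w$. They keep their sides.*
2. *Any two small sides are disjoint or nested.*
3. *If $xy$ is a bridge and the side of $x$ is small, then the side of $y$ contains a vertex $z$ not adjacent to $x$.*
4. *If $m\ge 2n-1$, there is an edge $f$ such that $G-f$ is connected and has the same bridges as $G$, with the same sides.*

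*Proof.* (1) The edge $vw$ is not a bridge. For $e\in E$, it reconnects a disconnected $G-e$ exactly when $e$ separates $v$ and $w$.

(2) Let $A,B$ be small sides. The bridge of $B$ lies in at most one of the connected graphs $G[A]$ and $G[V\setminus A]$. So one of $A$ and $V\setminus A$ is contained in $B$ or in $V\setminus B$. This gives $A\subseteq B$, $A\cap B=\emptyset$, $B\subseteq A$, or $A\cup B=V$. In the last case, smallness forces $A\cap B=\emptyset$.

(3) The side of $y$ has at least $n/2>1$ vertices, and only $y$ among them is adjacent to $x$.

(4) Fix a spanning tree. At least $n$ edges lie outside it, so they contain a cycle. Let $f$ be an edge of that cycle. Its endpoints are joined in $G-f$ by two edge-disjoint paths, one in the tree and one along the cycle. Hence $f$ is not a bridge, and for every $e\ne f$ the components of $G-f-e$ and $G-e$ have the same vertex sets. ∎

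## 6 A Simple Bound on the Price of Anarchy

An optimum is connected, so $\mathrm{OPT}\ge\beta(n-1)\alpha$. Every connected $G$ therefore satisfies
$$\frac{C(G)}{\mathrm{OPT}}\le\frac{m}{n-1}+\frac{I(G)}{\beta(n-1)\alpha}.\tag{2}$$
By (1) and $m\le\binom n2$, the price of anarchy is at most $\frac n2+\frac n\alpha$ for every adversary. This is $O(n)$ when $\alpha=\Omega(1)$.

## 7 Simple-Minded Adversary

The two lemmas of this section hold under both ULF and BLF. Put
$$R(v):=\sum_{e\in E}\mathrm{rel}(e,v)\qquad\text{and}\qquad R(v,w):=\sum_{e\text{ separates }v,w}\mathrm{rel}(e,v),$$
so that $I_v(G)=R(v)/m$.

**7.1 Lemma.** *Every equilibrium satisfies $I(G)\le2(n-1)\alpha$.*

*Proof.* For non-adjacent $v\ne w$, Proposition 5.1(1) gives
$$I_v(G+vw)=\frac{R(v)-R(v,w)}{m+1}\le I_v(G)-\frac{R(v,w)}{m}.$$
By (A), it follows that
$$\min\{R(v,w),R(w,v)\}\le m\alpha.\tag{3}$$

Let $x$ maximize $R(x)$, and let $y\ne x$. An edge that does not separate $x$ and $y$ has the same relevance for both, so
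$$R(x,y)-R(y,x)=R(x)-R(y)\ge0.$$
We claim that $R(y,x)\le m\alpha$. If $y$ is not adjacent to $x$, this is now (3).

If $e=xy$ is an edge, no other edge separates $x$ and $y$. So either $R(y,x)=0$, or $e$ is a bridge and $R(y,x)\le R(x,y)$ says that the side of $x$ is small. In the latter case, take $z$ from Proposition 5.1(3). Then $R(y,x)=\mathrm{rel}(e,z)\le R(z,x)\le m\alpha$, which proves the claim.

Now sum over $y$. A bridge with $a$ vertices on the side of $x$ separates $x$ from $n-a$ players, and it has relevance $a$ for each of them. Hence
$$\sum_{y\ne x}R(y,x)=\frac12\sum_{e\in E}\mathrm{sep}(e)=\frac m2\,I(G).\tag{4}$$
The left-hand side is at most $(n-1)m\alpha$. ∎

**7.2 Lemma.** *Every equilibrium satisfies $m\le2(n-1)$.*

*Proof.* Otherwise take $f$ from Proposition 5.1(4). Removing $f$ leaves every $R(v)$ unchanged. By (1) and Lemma 7.1, every player $v$ has
$$I_v(G-f)-I_v(G)=\frac{I_v(G)}{m-1}\le\frac{(n-1)\alpha}{2n-2}<\alpha.$$
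This contradicts (R). ∎

**7.3 Theorem.** *Under ULF, the price of anarchy for the simple-minded adversary is at most $4$.*

*Proof.* Insert Lemmas 7.1 and 7.2 into (2) with $\beta=1$. ∎

## 8 Smart Adversary

Let $k=k(G)$ be the largest size of a small side, with $k=0$ if there is no bridge. The function $a\mapsto a(n-a)$ is strictly increasing on $[0,n/2]$. So for $k\ge1$, the critical edges are the bridges with a side of size $k$. In all cases, $I(G)=2k(n-k)$.

**8.1 Proposition.** *Let $G$ be connected. Every player has $I_v(G)\ge k$, with equality if she lies in no side of size $k$. If she does lie in such a side, then $I_v(G)\ge I(G)/n$.*

*Proof.* This is trivial for $k=0$. Otherwise, let $q$ be the number of critical edges. The sides of size $k$ are pairwise disjoint by Proposition 5.1(2). Thus a player in one of them has disconnection cost $k+(n-2k)/q$, and every other player has disconnection cost $k$. The former value is the maximum, so it is at least the average. ∎

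**8.2 Lemma.** *Under ULF, every equilibrium satisfies $I(G)\le4n\alpha$.*

*Proof.* Assume $k\ge1$ and fix a side $A$ of size $k$. By Proposition 5.1(2) and the maximality of $k$, every small side is contained in $A$ or in $V\setminus A$.

Call a small side *heavy* if it has more than $n/3$ vertices. If a heavy side exists, then both $A$ and $V\setminus A$ have fewer than $2n/3$ vertices. Two heavy sides inside the same one of these sets therefore intersect, and so they are nested. Hence we can choose $x\in A$ lying in all heavy sides inside $A$, and $y\in V\setminus A$ lying in all heavy sides inside $V\setminus A$. No small side contains both $x$ and $y$, so:

$(*)$ Every bridge with a small side that is heavy or contains $x$ separates $x$ and $y$.

We may assume that $x$ and $y$ are non-adjacent. Otherwise $xy$ is the bridge of $A$ and is the only bridge separating them. Replacing $y$ by the vertex $z$ of Proposition 5.1(3) then preserves $(*)$.

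By $(*)$ and Proposition 5.1(1), each small side of $G+xy$ is a small side of $G$ that is not heavy and does not contain $x$. Put $t:=\min\{k,n/3\}$ and $\mu:=I(G)/n$. Proposition 8.1 gives
$$I_x(G+xy)=k(G+xy)\le t$$
and
$$I_x(G)\ge\mu=\frac{2k(n-k)}n\ge\frac{2t(n-t)}n\ge\frac43\,t.$$
By (A), we conclude that $\alpha\ge\mu-t\ge\mu/4$. ∎

**8.3 Lemma.** *Under ULF and under BLF, every equilibrium satisfies $m\le2(n-1)$.*

*Proof.* Otherwise, remove the edge $f$ of Proposition 5.1(4). The bridges and their sides stay the same, so no disconnection cost changes. This contradicts (R). ∎

**8.4 Theorem.** *Under ULF, the price of anarchy for the smart adversary is at most $6+\frac4{n-1}$.*

*Proof.* By Lemmas 8.2 and 8.3, the right-hand side of (2) is at most $2+\frac{4n}{n-1}$. ∎

## 9 Bilateral Link Formation

**9.1 Theorem.** *Under BLF, for both PS and PNE, the price of anarchy for the simple-minded adversary is at most $3$.*

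*Proof.* Insert Lemmas 7.1 and 7.2 into (2) with $\beta=2$. ∎

**9.2 Theorem.** *Under BLF, for both PS and PNE, the price of anarchy for the smart adversary is at most $2+\frac n{2\alpha}$. If $\alpha>1$ and $n\ge5$, it is at least $\frac45\left(1+\frac n{6\alpha}\right)$. In particular, it is $\Theta(n)$ for constant $\alpha>1$.*

*Proof.* The upper bound follows from (1), (2) and Lemma 8.3.

For the lower bound, let $k:=\lfloor (n+1)/3\rfloor$, so that $2\le k<n/2$. Take a hub vertex and three paths with $k$, $k-1$ and $k-1$ vertices, and join one end of each path to the hub. Attach the at most two remaining vertices to the hub as leaves. In this tree $G$, the vertex set $A$ of the long path is the unique largest small side. So its bridge $e$ is the only critical edge.

We show that $G$ is a PNE, and hence PS. Withdrawing a request disconnects the graph, and a new request by one player alone creates no link. Thus $G$ is a NE under BLF.

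Now consider adding an absent link $xy$. If $e$ does not separate $x$ and $y$, it remains the only critical edge, and both players lose $\alpha$. Otherwise, say $x\in A$ and $y\notin A$. One of the two short paths contains neither $x$ nor $y$, so it is still a small side in $G+xy$. By Proposition 8.1,
$$I_y(G+xy)\ge k-1=I_y(G)-1.$$
As $\alpha>1$, the cost of $y$ strictly increases.

Finally, $k\ge(n-1)/3$ and $n-k\ge n/2$, so
$$C(G)=2(n-1)\alpha+2k(n-k)\ge(n-1)\left(2\alpha+\tfrac n3\right).$$
A cycle through all players costs $2n\alpha$. Hence $C(G)/\mathrm{OPT}\ge\frac{n-1}n\left(1+\frac n{6\alpha}\right)$, and $\frac{n-1}{n}\ge\frac45$. ∎

**9.3 Remark.** *The constants in Theorems 7.3 and 9.1 cannot be lowered below $3$ and $2$, respectively.*

*Proof.* Take a star and $\alpha=1+\frac3n$, with the center paying for all links under ULF. No link can be dropped. A leaf has disconnection cost $2-\frac1{n-1}$, so two or more new links cost her more than she can save. One new link lowers her disconnection cost to $1-\frac3n$, which saves less than $\alpha$. The star is therefore a NE under ULF and a PNE under BLF. It costs $(n-1)(\beta\alpha+2)$, while a cycle costs $\beta n\alpha$. The ratio tends to $1+2/\beta$ as $n\to\infty$. ∎
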